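# THE WORST-CASE COST OF ISOLATED EIGENVALUES FOR TRUNCATED FLEXIBLE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric positive definite systems whose preconditioner is applied with a relative error of at most $\varepsilon$, the error being free to change at every step. We study all methods that, like truncated flexible conjugate gradients, keep $m\ge1$ vectors besides the iterate and update them by linear combinations. Let the preconditioned matrix have a well-conditioned bulk of at least $m+2$ eigenvalues and, below it, $p$ simple eigenvalues whose successive ratios lie between $g$ and a fixed power of $g$. For fixed $p$ and $m$, fixed small $\varepsilon$, and large $g$, the best worst-case number of iterations has the exact order
$$(\ln g)^{\lfloor p/(2m+1)\rfloor}\,\ln(1/\delta)$$
whenever the relative accuracy $\delta$ is at most the reciprocal of the condition number. The lower bound holds for every $\varepsilon\in(0,1)$ and every rule for selecting the retained vectors. The upper bound is attained by a Richardson iteration based on precomputed spectral information, including $m$ further vectors that enter only through inner products. For geometrically spaced spectra of size $n$ and fixed $\varepsilon$, we also obtain a lower bound exponential in $n/(m+\ln n)$.

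**Key words.** flexible conjugate gradients, inexact preconditioning, truncation, superlinear convergence, lower bounds

**AMS subject classifications.** 65F10, 65F08, 65Y20

## 1. Introduction.

The preconditioned conjugate gradient (CG) method for an $n\times n$ symmetric positive definite system
$$A\,\mathbf u=\mathbf b \tag{1.1}$$
is little disturbed by a few isolated eigenvalues. Let $B$ be a symmetric positive definite preconditioner, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $B^{-1}A$, and let $\kappa=\lambda_n/\lambda_1$. Suppose that $\lambda_n/\lambda_{p+1}\le\kappa_0$. Polynomials that vanish at $\lambda_1,\dots,\lambda_p$ show that at most
$$p+\left\lceil \tfrac12\sqrt{\kappa_0}\,\bigl(\ln(2/\delta)+p\ln\kappa\bigr)\right\rceil \tag{1.2}$$
iterations reduce the $A$-norm of the error by a factor $\delta$ (see, e.g., [2]). A single stored search direction is enough for this.

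When systems with $B$ are solved by inner iterations, the preconditioning step applied to $\mathbf y$ returns a vector $\mathbf w$ of which one may know only that
$$\|\mathbf w-B^{-1}\mathbf y\|_B\le\varepsilon\,\|B^{-1}\mathbf y\|_B . \tag{1.3}$$
Golub and Ye [4] analyzed CG in this situation. Notay [13] studied the flexible variant (FCG) of Axelsson [1], which orthogonalizes each search direction against a number of earlier ones. He observed that truncation is nearly harmless for regular spectra. With well-separated extremal eigenvalues, however, more directions had to be kept as the inner accuracy was relaxed, both with pure truncation and with his mixed truncation–restart strategy.

This leaves open whether the loss is due to these strategies or to truncation itself. One could keep Ritz vectors, accumulated corrections, or vectors prepared in advance. One could also change the coefficients, or precondition something other than the residual. Here we determine what such changes can achieve in the worst case. If $p$ small eigenvalues are separated by large ratios of about $g$, and $\varepsilon$ is small and fixed, the best method with $m$ retained vectors needs, at high accuracy, of the order of
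$$(\ln g)^{\lfloor p/(2m+1)\rfloor} \tag{1.4}$$
iterations per digit; see Theorem 5.1 for the precise assumptions. Thus a cost per digit independent of $g$, as in (1.2), is possible if and only if $p\le2m$. Every further $2m+1$ eigenvalues *multiply* the cost by $\ln g$.

The lower bounds known to us concern other situations. Knyazev and Lashuk [9] showed that FCG may be no faster than steepest descent if only the condition number at each step is controlled. Vasin and Gasnikov [16] bounded the rate of all linear-span methods with relative errors in terms of $\kappa$ and $\varepsilon$. Kelner et al. [7] obtained a product of logarithms of gaps for exact gradients and spectra spread over several intervals. These results allow unlimited storage, and the dimension of their examples grows with the number of iterations. They do not give the cost of a fixed number of isolated eigenvalues.

For CG with rounding errors, the role of small intervals around the eigenvalues is explained in [5, 12]. Musco, Musco, and Sidford [10] bound from below the degree of polynomial approximations on such intervals, and point out that this is not a lower bound for the algorithms. Finally, exponential tradeoffs between memory and queries are known for convex feasibility problems with a separation oracle [3, 17]. Our proof shares with [3] the idea of an adversary that works on nested time scales.

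We define the class of methods in section 2. The lower bound, valid for any spectrum with enough gaps, is proved in section 3. A method that attains (1.4) is constructed in section 4. We apply these results to two eigenvalue distributions in section 5 and conclude in section 6.

**Notation.** We assume exact arithmetic, $0<\varepsilon<1$, and $m\ge1$. We write $\|\mathbf x\|_C=\sqrt{(\mathbf x,C\mathbf x)}$, and $\|\cdot\|$ is the Euclidean norm. The error and the residual of an iterate $\mathbf u_k$ are $\mathbf e_k=\mathbf u-\mathbf u_k$ and $\mathbf r_k=A\mathbf e_k$.

## 2. Algorithms and basic properties.

We call *$m$-vector method* any instance of the following scheme.

ALGORITHM 2.1 ($m$-vector method).

- *Initialization:* $\mathbf u_0$ is given; choose a subspace $\mathcal V_0$ of dimension at most $m$.
- *Iteration* ($k=0,1,\dots$):
  1. choose $\mathbf y_k\in\operatorname{span}\{\mathbf r_k\}+A\,\mathcal V_k$;
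  2. receive $\mathbf w_k$ such that $\mathbf y_k$, $\mathbf w_k$ satisfy (1.3);
  3. choose $\mathbf u_{k+1}\in\mathbf u_k+\mathcal V_k+\operatorname{span}\{\mathbf w_k\}$;
  4. choose $\mathcal V_{k+1}\subset\mathcal V_k+\operatorname{span}\{\mathbf w_k\}$ of dimension at most $m$.

The choices may depend in any way on $A$, $B$, $\mathbf b$, and the past. Scalars, and vectors used only to compute scalars, are not counted. Standard CG is a 1-vector method. FCG with any strategy that retains at most $m$ directions is an $m$-vector method, and so is flexible GMRES [14] restarted every $m$ steps. Deflation [11] is covered by the choice of $\mathcal V_0$.

Algorithm 2.1, condition (1.3), and the $A$-norm of the error are unchanged when we pass to a $B$-orthonormal basis of eigenvectors of $B^{-1}A$. In the lemmas and in all proofs we therefore assume that **$B=I$ and $A$ is diagonal**.

Any answer allowed by (1.3) is produced by a symmetric positive definite matrix close to $B^{-1}$. Indeed, if $\mathbf t=\mathbf w_k-\mathbf y_k\ne0$, take a reflection $H$ that maps $\mathbf y_k/\|\mathbf y_k\|$ to $\mathbf t/\|\mathbf t\|$, as in [9, Lemma 2.3]. Then $B_k^{-1}=I+(\|\mathbf t\|/\|\mathbf y_k\|)H$ satisfies
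$$\mathbf w_k=B_k^{-1}\mathbf y_k,\qquad (1-\varepsilon)B^{-1}\preceq B_k^{-1}\preceq(1+\varepsilon)B^{-1}. \tag{2.1}$$

Let $X_k$ be an $n\times(m+1)$ matrix whose first column is $\mathbf e_k$ and whose other columns span $\mathcal V_k$. One iteration reads
$$\mathbf y_k=AX_kc_k,\qquad X_{k+1}=X_kT_k+\mathbf w_k\,a_k^T, \tag{2.2}$$
where $c_k,a_k\in\mathbb R^{m+1}$ and the first row of $T_k$ is $(1,0,\dots,0)$. We fix one such representation and put $\Phi_{t,k}=T_t\cdots T_{k-1}$, with $\Phi_{k,k}=I$.

A *stored vector at time $k$* is a vector $\mathbf x=X_kc$, always considered together with $c$. Its *ancestor at time $t\le k$* is $\mathbf x^\circ=X_t\Phi_{t,k}c$. By (2.2),
$$\mathbf x-\mathbf x^\circ\in\operatorname{span}\{\mathbf w_t,\dots,\mathbf w_{k-1}\}, \tag{2.3}$$
and the ancestor of $\mathbf e_k$ at time $0$ belongs to $\mathbf e_0+\mathcal V_0$.

The next lemma will be used to keep a whole space of answers away from the stored vectors.

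LEMMA 2.2. *Let $Q$ be an orthogonal projector in $\mathbb R^n$, let $F:\mathcal C\to\mathbb R^n$ be linear with $\dim\mathcal C\le\operatorname{rank}Q$, and let $\eta>0$. There is a linear map $J:\mathcal C\to\operatorname{range}Q$ such that*
$$\|Jc\|=\eta\|Fc\|,\qquad\|Q(F+J)c\|\ge\eta\|Fc\|\qquad\text{for all }c\in\mathcal C .$$

*Proof.* By the assumption on the dimensions, the restriction of $Q$ to $\operatorname{range}F$ has a polar decomposition $UH$, with $H$ positive semidefinite on $\operatorname{range}F$ and $U$ an isometry into $\operatorname{range}Q$. For $J=\eta UF$ we have $Q(F+J)=U(H+\eta I)F$. ∎

## 3. Lower bound.

The following theorem involves groups of eigenvalues and the gaps between them. Nothing is assumed about the distribution within a group, or about the eigenvalues that belong to no group.

THEOREM 3.1. *Let $s\ge0$ and $\Gamma=4(s+1)/\varepsilon$. For $j=0,\dots,s$, let $\mathcal Z_j$ be spanned by eigenvectors of $B^{-1}A$, the extreme associated eigenvalues being $\underline\lambda_j\le\overline\lambda_j$. Assume that $\dim\mathcal Z_0\ge m+2$ and that*
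$$\dim\mathcal Z_j\ge2m+1,\qquad g_j:=\underline\lambda_{j-1}/\overline\lambda_j\ge\Gamma^{12},\qquad j=1,\dots,s .$$
*Let $P_j$ be the $B$-orthogonal projector onto $\mathcal Z_j$, and set*
$$N=\prod_{j=1}^s\frac{\ln g_j}{6\ln\Gamma}. \tag{3.1}$$
*Then, for any $m$-vector method and any $\mathbf b$, $\mathbf u_0$, $\mathcal V_0$, answers $\mathbf w_k$ satisfying (1.3) can be chosen, each from $\mathbf y_k$ and the past, so that for all $k\ge0$*
$$\|\mathbf e_k\|_A\ \ge\ \Gamma^{-3-k/N}\,\sqrt{\underline\lambda_s}\ \min_{\mathbf v\in\mathcal V_0}\|P_s(\mathbf e_0-\mathbf v)\|_B . \tag{3.2}$$

The idea is as follows. Each answer is perturbed so that using it leaves a trace in the groups with larger eigenvalues. After multiplication by $A$, this trace hides what is new in the lower groups, and the old answers can be reused there. Removing the trace takes about $\ln g_j$ rounds of progress in group $j-1$. Meanwhile, the $m+1$ stored vectors and an $m$-dimensional space of answers fit in $\mathcal Z_j$ without cancelling each other.

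*Proof.* Let $\eta=\varepsilon/(4s+2)$ and $G_j=g_j^{1/3}$, so that
$$1+\eta^{-1}\le\Gamma-1,\qquad G_j\ge\Gamma^4\ge2/\eta .$$
Put $E_j=P_j+\dots+P_s$ and $E_{s+1}=0$, and define seminorms by
$$|\mathbf x|_j^2=\|P_j\mathbf x\|^2+\underline\lambda_j^{-2}\,\|AE_{j+1}\mathbf x\|^2 .$$
They satisfy
$$\|P_j\mathbf x\|\le|\mathbf x|_j\le\|E_j\mathbf x\|,\qquad \underline\lambda_j|\mathbf x|_j\le\|AE_j\mathbf x\|\le\overline\lambda_j|\mathbf x|_j . \tag{3.3}$$

*Step 1: Phases and their weights.* For each $j=0,\dots,s$, the iterations will be partitioned into *$j$-phases*. A 0-phase is one iteration, and a $j$-phase is a union of consecutive $(j-1)$-phases. A phase made of iterations $t,\dots,t'-1$ begins at time $t$ and ends at time $t'$. A phase may also last forever.

When a $j$-phase begins, at time $t$, we shall fix a subspace $\mathcal C_j\subset\mathbb R^{m+1}$ of dimension at most $m$ and a linear map $W_j:\mathcal C_j\to\operatorname{range}E_j$ such that, for all $c\in\mathcal C_j$,
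$$\|W_jc-AE_jX_tc\|\le\varepsilon_j\|AE_jX_tc\|,\qquad\varepsilon_j=(1+\eta)^{2(s-j)+1}-1, \tag{3.4}$$
$$\|W_jc\|\le(\Gamma-1)\,\operatorname{dist}\bigl(P_jW_jc,\ \operatorname{range}(P_jX_t)\bigr), \tag{3.5}$$
$$E_{j+1}W_jc\in\operatorname{range}W_{j+1}\qquad(j<s). \tag{3.6}$$
In (3.6), $W_{j+1}$ is the map of the enclosing $(j+1)$-phase. At iteration $k$ we take $\mathcal C_0=\operatorname{span}\{c_k\}$ and answer
$$\mathbf w_k=W_0c_k+(I-E_0)\mathbf y_k .$$
This satisfies (1.3), because $\varepsilon_0\le e^{\varepsilon/2}-1\le\varepsilon$.

Let a $j$-phase begin at time $t$. Let $\mathbf x$ be a stored vector at any time up to and including the end of the phase, and let $\mathbf x^\circ$ be its ancestor at time $t$. By (2.3) and repeated use of (3.6), $E_j(\mathbf x-\mathbf x^\circ)$ lies in the range of $W_j$. Since $P_j\mathbf x^\circ\in\operatorname{range}(P_jX_t)$, (3.5) gives
$$\|E_j(\mathbf x-\mathbf x^\circ)\|\le(\Gamma-1)\|P_j\mathbf x\|\le(\Gamma-1)|\mathbf x|_j . \tag{3.7}$$

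Let $\theta\ge0$ be the least number such that $\|E_j(\mathbf x-\mathbf x^\circ)\|\le\theta|\mathbf x|_j$ for all vectors stored at the end of the phase. We call $\omega=\ln(1+\theta)$ the *weight* of the phase. By (3.7), $\omega\le\ln\Gamma$, and by (3.3), $|\mathbf x^\circ|_j\le e^\omega|\mathbf x|_j$. Consequently, if $\mathbf x$ and its ancestor $\mathbf x^\circ$ are separated by consecutive $j$-phases of total weight $\Omega$, the triangle inequality and induction on the number of phases give
$$\|E_j(\mathbf x-\mathbf x^\circ)\|\le(e^\Omega-1)|\mathbf x|_j,\qquad|\mathbf x^\circ|_j\le e^\Omega|\mathbf x|_j . \tag{3.8}$$

*Step 2: The subspaces $\mathcal C_j$ and the ends of the phases.* The subspaces of the phases that begin at time $t$ are defined in order of increasing $j$. For $j\ge1$ there are two cases.

The $j$-phase is *short* if
$$|X_tc|_{j-1}\le G_j^{-1}|X_tc|_j\qquad\text{for all }c\in\mathbb R^{m+1}. \tag{3.9}$$
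It then consists of a single $(j-1)$-phase, and we set $\mathcal C_j=\mathcal C_{j-1}$.

Otherwise the phase is *long*, and we fix $c_*$ such that
$$|X_tc_*|_j<G_j\,|X_tc_*|_{j-1}. \tag{3.10}$$
Let $\mathcal C_j$ be the orthogonal complement of $c_*$ for the semi-inner product associated with $c\mapsto|X_tc|_{j-1}$. Since $|X_tc_*|_{j-1}>0$, this subspace has dimension $m$. Let $\Pi$ be the projector onto $\mathcal C_j$ along $c_*$. By (3.10) and orthogonality,
$$|X_t(c-\Pi c)|_j\le G_j\,|X_t(c-\Pi c)|_{j-1}\le G_j\,|X_tc|_{j-1}\qquad\text{for all }c. \tag{3.11}$$
A long phase ends as soon as the total weight of its completed $(j-1)$-phases exceeds $\ln G_j$.

*Step 3: The maps $W_j$.* The maps of the phases that begin at time $\tau$ are defined in order of decreasing $j$. For $c\in\mathcal C_j$, write $\mathbf x=X_\tau c$. If $j=s$, put $Fc=AP_s\mathbf x$.

If $j<s$, let $t\le\tau$ be the beginning of the enclosing $(j+1)$-phase. Put $c'=c$ if that phase is short, and $c'=\Pi\,\Phi_{t,\tau}c$ if it is long, $\Pi$ being its projector. In both cases $c'\in\mathcal C_{j+1}$, and we put
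$$Fc=AP_j\mathbf x+W_{j+1}c' .$$
We claim that $\mathbf x'=X_tc'$ satisfies
$$\|AE_{j+1}(\mathbf x-\mathbf x')\|\le\eta\,\|AE_j\mathbf x\| . \tag{3.12}$$

In the short case, $t=\tau$ and $\mathbf x'=\mathbf x$. In the long case, let $G=G_{j+1}$ and let $\mathbf x^\circ$ be the ancestor of $\mathbf x$ at time $t$. The $j$-phases between $t$ and $\tau$ have total weight at most $\ln G$. Hence (3.3), (3.8), and (3.11) give
$$|\mathbf x-\mathbf x'|_{j+1}\le\|E_j(\mathbf x-\mathbf x^\circ)\|+G\,|\mathbf x^\circ|_j\le2G^2|\mathbf x|_j .$$
Using (3.3) again, the left-hand side of (3.12) is at most
$$2G^2\,\overline\lambda_{j+1}|\mathbf x|_j=\frac2G\,\underline\lambda_j|\mathbf x|_j\le\eta\,\|AE_j\mathbf x\|,$$
as claimed.

From (3.12) and (3.4) for $W_{j+1}$ we obtain
$$\|Fc-AE_j\mathbf x\|=\|W_{j+1}c'-AE_{j+1}\mathbf x\|\le\tilde\varepsilon\,\|AE_j\mathbf x\|,\qquad\tilde\varepsilon=\varepsilon_{j+1}(1+\eta)+\eta .$$
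For $j=s$, we have $Fc=AE_s\mathbf x$ and set $\tilde\varepsilon=0$.

Now let $Q$ project onto the orthogonal complement of $\operatorname{range}(P_jX_\tau)$ in $\mathcal Z_j$. Its rank is at least $m$ if $j\ge1$, and at least $1$ if $j=0$. Lemma 2.2 therefore applies, and we set $W_j=F+J$. Then (3.4) holds because $\tilde\varepsilon+\eta(1+\tilde\varepsilon)=\varepsilon_j$. Property (3.5) follows from
$$\|W_jc\|\le(1+\eta)\|Fc\|\le(1+\eta^{-1})\|QW_jc\| ,$$
and (3.6) follows from $E_{j+1}W_jc=W_{j+1}c'$. Only the weights of phases already ended have been used, so the construction is well defined by induction on time.

*Step 4: Counting.* Fix $k$, and let $\Omega_j$ be the total weight of the $j$-phases ended by time $k$. We show that, for $j\ge1$,
$$\Omega_j\le\frac{2\ln\Gamma}{\ln G_j}\,\Omega_{j-1}+\ln\Gamma . \tag{3.13}$$

A completed long $j$-phase, together with the preceding $j$-phase if that one is short, has weight at most $2\ln\Gamma$. The long phase contains $(j-1)$-phases of total weight larger than $\ln G_j$. At most one further short phase precedes a long phase that has not ended; it accounts for the last term of (3.13).

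It remains to consider a short phase followed by another short phase. It coincides with a $(j-1)$-phase, of weight $\omega=\ln(1+\theta)$ say, and (3.9) holds at its end. At that time every stored vector satisfies
$$\|E_j(\mathbf x-\mathbf x^\circ)\|\le\|E_{j-1}(\mathbf x-\mathbf x^\circ)\|\le\theta\,|\mathbf x|_{j-1}\le\theta\,G_j^{-1}|\mathbf x|_j .$$
Its weight as a $j$-phase is thus at most
$$\frac{e^\omega-1}{G_j}\le\frac{\Gamma}{\ln\Gamma}\,\frac{\omega}{G_j}\le\frac{\omega}{\ln G_j}.$$
Here we used that $(e^\omega-1)/\omega$ increases, that $\omega\le\ln\Gamma$, and that $z/\ln z$ increases for $z\ge e$. No $(j-1)$-phase has been used twice, which proves (3.13).

The factor in (3.13) equals $6\ln\Gamma/\ln g_j\le\frac12$, and $\Omega_0\le k\ln\Gamma$. Therefore $\Omega_s\le(k/N+2)\ln\Gamma$. By (3.7), an unfinished $s$-phase contributes at most one more factor $\Gamma$ to the second inequality of (3.8). Hence the ancestor $\mathbf x^\circ\in\mathbf e_0+\mathcal V_0$ of $\mathbf e_k$ satisfies
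$$|\mathbf x^\circ|_s\le\Gamma^{3+k/N}|\mathbf e_k|_s .$$
Since $|\mathbf x|_s=\|P_s\mathbf x\|$ and $\|\mathbf e_k\|_A^2\ge\underline\lambda_s\|P_s\mathbf e_k\|^2$, we obtain (3.2). ∎

If $\mathcal V_0=\{0\}$, as in FCG, and $\mathbf e_0\in\mathcal Z_s$ is an eigenvector for $\underline\lambda_s$, then (3.2) becomes
$$\|\mathbf e_k\|_A\ge\Gamma^{-3-k/N}\|\mathbf e_0\|_A . \tag{3.14}$$
This holds for a fixed matrix and for every $k$, also far beyond $n$. Since the bulk may be any of the groups, the theorem covers large isolated eigenvalues as well as small ones.

By (2.1), the answers come from preconditioners $B_k$ such that the eigenvalues of $B_k^{-1}A$ are within factors $1\pm\varepsilon$ of the $\lambda_i$. Any one of them, if kept fixed, would give essentially (1.2). The delay is thus caused by their variation.

In general, a vector submitted twice may receive two different answers. This does not occur for FCG, whose residuals are distinct because the error decreases strictly [13, Theorem 3.1]. For FCG, the answers therefore define a single nonlinear mapping $\mathcal B$, which is the setting of [13].

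## 4. A method of optimal order.

The usual way to spend $m$ vectors is to deflate $m$ eigenvalues, which leaves $p-m$ isolated ones. We use them instead to bring the eigenvalues together, in modulus, $2m+1$ at a time. With fixed $n\times m$ matrices $V$ and $Y$, we submit
$$\mathbf y_k=\mathbf r_k-AVY^T\mathbf r_k=M\mathbf e_k,\qquad M=A-AVY^TA . \tag{4.1}$$

Moving eigenvalues by low-rank corrections is a known preconditioning technique [8], and choosing $Y$ is a pole assignment problem [6]. Because the answers are inexact, we also need the eigenvectors of $M$ to be well conditioned. The next lemma achieves this through the choice of $V$ and the use of eigenvalues of both signs.

LEMMA 4.1. *Let $1\le p<n$ and $s=\lfloor p/(2m+1)\rfloor$, and put $\gamma_j=\lambda_{p+1-j(2m+1)}$ for $j=0,\dots,s$. Assume that $\lambda_{i+1}/\lambda_i\ge g$ for $i=1,\dots,p$, where $g$ exceeds a constant depending only on $p$. Then $V$ and $Y$ can be chosen so that $M=UDU^{-1}$ with $D$ diagonal,*
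$$\|U\|\,\|U^{-1}\|\le2,\qquad\ker M\subset\operatorname{range}V,$$
*and the nonzero eigenvalues of $M$ lie in $[\gamma_0,\lambda_n]\cup\{\pm\gamma_1,\dots,\pm\gamma_s\}$.*

*Proof.* For $l=1,\dots,m$, the $l$th *chain* consists of the eigenvalues $\lambda_{p+1-i}$ with $1\le i\le p$ and $i\equiv l$ or $i\equiv m+l$ modulo $2m+1$. The chains are disjoint. Together they contain all of $\lambda_1,\dots,\lambda_p$ except $\gamma_1,\dots,\gamma_s$. On the coordinates outside the chains we let $M=A$. Each chain provides one column of $V$, which is zero if the chain is empty.

Consider a chain $\xi_0>\dots>\xi_{d-1}$, with coordinate vectors $\mathbf z_0,\dots,\mathbf z_{d-1}$. We have $\gamma_j>\xi_{2j}>\xi_{2j+1}>\gamma_{j+1}$, with ratios at least $g$, whenever these numbers are defined. For $0\le i\le d-2$, define $\beta_i$ by
$$\beta_{2j-1}=\gamma_j,\qquad\beta_{2j}=\sqrt{\xi_{2j}\xi_{2j+1}},$$
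and set
$$f_0=1,\qquad f_{i+1}=f_i\,\beta_i/\xi_i,\qquad v_i=f_i/\xi_i .$$
Then
$$\frac{f_{i+1}}{f_i}\le g^{-1/2},\qquad\frac{v_i}{v_{i+1}}=\frac{\xi_{i+1}}{\beta_i}\le g^{-1/2},\qquad f_{2j}=\gamma_jv_{2j-1}. \tag{4.2}$$

The column of $V$ is $\mathbf v=\sum_iv_i\mathbf z_i$. For $\zeta$ outside the chain, the vector
$$\mathbf q(\zeta)=\sum_i\frac{f_i}{\xi_i-\zeta}\,\mathbf z_i$$
satisfies $A\mathbf q(\zeta)-\zeta\mathbf q(\zeta)=A\mathbf v$, and $\mathbf q(0)=\mathbf v$. For $\zeta=\pm\gamma_j$, its $i$th component is $v_i(1+O(1/g))$ if $i<2j$, and $-(f_i/\zeta)(1+O(1/g))$ if $i\ge2j$. Hence, by (4.2),
$$\begin{aligned}
-\gamma_0\,\mathbf q(\gamma_0)&=\mathbf z_0+O(g^{-1/2}),\\
\frac{\mathbf q(\pm\gamma_j)}{\sqrt2\,v_{2j-1}}&=\frac{\mathbf z_{2j-1}\mp\mathbf z_{2j}}{\sqrt2}+O(g^{-1/2}),\qquad 2\le2j\le d-1,\\
\frac{\mathbf q(0)}{v_{d-1}}&=\mathbf z_{d-1}+O(g^{-1/2}).
\end{aligned}$$

We take the vectors on the left as columns of $U$, the last one only if $d$ is even. This gives $d$ columns for the chain, and we complete $U$ with the coordinate vectors outside the chains. The result differs from an orthogonal matrix by $O(g^{-1/2})$ in at most $p$ columns, so that $\|U\|\,\|U^{-1}\|\le2$ for large $g$.

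Define $M\mathbf q(\zeta)=\zeta\mathbf q(\zeta)$ for the selected vectors. Then $A-M$ maps every column of $U$ into the range of $AV$, and hence equals $AVY^TA$ for some $Y$. The kernel of $M$ is spanned by the vectors $\mathbf v$ of the chains of even length. ∎

We now apply Richardson steps to $M$, interleaving long and short steps recursively. This is the "big-step-little-step" idea of Kelner et al. [7]. We give a proof, since we need it for eigenvalues of both signs and for errors whose relative size does not decrease as $\kappa$ grows. A *schedule* is a finite list of step lengths.

LEMMA 4.2. *Let $D$ be symmetric, with spectrum in $[\gamma_0,\kappa_0\gamma_0]\cup\{\pm\gamma_1,\dots,\pm\gamma_s\}$, where $\gamma_j>0$ and $\gamma_{j-1}/\gamma_j\ge g$. Let $\nu\ge1$ be an integer with $4^\nu\ge\gamma_0/\gamma_s$. There are constants $c,C>0$, depending only on $s$ and $\kappa_0$, with the following property. If $\varepsilon\le c$ and $\nu/g\le c$, there is a schedule of at most $C\nu^s$ steps*
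$$\mathbf e\leftarrow\mathbf e-\alpha\,(D\mathbf e+\mathbf t),\qquad\|\mathbf t\|\le\varepsilon\|D\mathbf e\|,$$
*that at least halves $\|\mathbf e\|$, whatever the initial vector and the errors $\mathbf t$.*

*Proof.* Let $H_j$ be the spectral projector for the eigenvalues of modulus at least $\gamma_j$. Put $L_j=I-H_j$, $L_{-1}=I$, and $[\mathbf e]_j=\|\min(|D|,\gamma_j)\,\mathbf e\|$. Then
$$[\mathbf e]_j^2=\gamma_j^2\|H_j\mathbf e\|^2+\|DL_j\mathbf e\|^2\le\gamma_j^2\|\mathbf e\|^2,\qquad\|D\mathbf e\|\le\kappa_0[\mathbf e]_0,$$
and $\|DL_j\mathbf e\|\le[\mathbf e]_{j+1}$ for $j<s$. We write $\mathcal R(\mathbf e)$ for any possible result of applying a schedule $\mathcal R$ to $\mathbf e$.

We prove the following by induction on $j$. For every $\rho>0$, if $\varepsilon$ and $\nu/g$ are small enough, there is a schedule $\mathcal R_j$ of $O(\nu^j)$ steps such that
$$\gamma_j\|\mathcal R_j(\mathbf e)-L_j\mathbf e\|\le\rho\,[\mathbf e]_j . \tag{4.3}$$
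The thresholds and the constant depend only on $j$, $\rho$, and $\kappa_0$. The lemma is the case $j=s$, $\rho=\frac12$, because $L_s=0$. Assume that (4.3) holds at all levels $i<j$ with some $\rho'\le\frac14$, and that $\nu/g\le\frac12$.

*Repeating one level.* For $i<j$, apply $\mathcal R_i$ a total of $\nu$ times, producing $\mathbf e=\mathbf e^{(0)},\dots,\mathbf e^{(\nu)}$. Put $h=\gamma_i\|H_i\mathbf e\|$ and $b=\max_k\|DL_i\mathbf e^{(k)}\|$. Induction on $k$ in (4.3) gives
$$\gamma_i\|H_i\mathbf e^{(k)}\|\le\gamma_i\|\mathbf e^{(k)}-L_i\mathbf e^{(k-1)}\|\le\rho'^{\,k}h+2\rho'b . \tag{4.4}$$
Summing, and using $h\,\gamma_{i+1}/\gamma_i\le[\mathbf e]_{i+1}$, we obtain for $1\le k\le\nu$
$$\gamma_{i+1}\|\mathbf e^{(k)}-L_i\mathbf e\|\le2\rho'\bigl([\mathbf e]_{i+1}+b\,\nu/g\bigr).$$
Since $\|DL_i\|\le\gamma_{i+1}$, it follows that $b\le\frac32[\mathbf e]_{i+1}+\frac14b$, that is, $b\le2[\mathbf e]_{i+1}$. With (4.4) and $4^{-\nu}h\le[\mathbf e]_{i+1}$, we conclude that
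$$\gamma_{i+1}\|\mathbf e^{(\nu)}-L_i\mathbf e\|\le4\rho'[\mathbf e]_{i+1},\qquad[\mathbf e^{(\nu)}]_i\le4[\mathbf e]_{i+1}. \tag{4.5}$$

*Cleaning the upper levels.* Let $\mathcal S$ consist of these $\nu$-fold repetitions for $i=j-1,\dots,0$, in this order; it is empty if $j=0$. By (4.5), each block with $i\le j-2$ moves the current vector by at most $2\cdot4^j[\mathbf e]_j/\gamma_{i+1}$, and $\gamma_{i+1}\ge g\gamma_j$ for these blocks. Therefore
$$\gamma_j\|\mathcal S(\mathbf e)-L_{j-1}\mathbf e\|\le\bigl(4\rho'+2j\,4^j/g\bigr)[\mathbf e]_j,\qquad\|D\,\mathcal S(\mathbf e)\|\le4^j\kappa_0[\mathbf e]_j . \tag{4.6}$$
For $j=0$ this holds with $\rho'=0$.

*One step at level $j$.* For $|\alpha|\le1/\gamma_j$, let $\mathcal T_\alpha$ consist of $\mathcal S$, one step of length $\alpha$, and $\mathcal S$ again. Put $\sigma=\rho'+\varepsilon+1/g$. In this paragraph the implied constants depend only on $j$ and $\kappa_0$.

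By (4.6), the middle step has an error with $\gamma_j\|\alpha\mathbf t\|=O(\varepsilon)[\mathbf e]_j$, and its result $\mathbf e'$ satisfies $[\mathbf e']_j=O([\mathbf e]_j)$. Moreover $\|(I-\alpha D)L_{j-1}\|\le1+\kappa_0$. Applying (4.6) to both $\mathbf e$ and $\mathbf e'$, we get
$$\gamma_j\|\mathcal T_\alpha(\mathbf e)-(I-\alpha D)L_{j-1}\mathbf e\|=O(\sigma)[\mathbf e]_j,\qquad[\mathcal T_\alpha(\mathbf e)]_j=O([\mathbf e]_j). \tag{4.7}$$

*The schedule $\mathcal R_j$.* For $j\ge1$, let $\mathcal R_j$ be $\mathcal T_\alpha$ followed by $\mathcal T_{-\alpha}$, with $\alpha=1/\gamma_j$. We have
$$(I-\alpha^2D^2)L_{j-1}\mathbf e=L_j\mathbf e-\alpha^2D^2L_j\mathbf e,\qquad\gamma_j\|\alpha^2D^2L_j\mathbf e\|\le[\mathbf e]_j/g .$$
Hence (4.7) bounds the left-hand side of (4.3) by $O(\sigma)[\mathbf e]_j$. It suffices to take first $\rho'$, and then $\varepsilon$ and $\nu/g$, small enough. The schedule has two steps of its own and $4\nu$ copies of each $\mathcal R_i$, $i<j$, so its length is $O(\nu^j)$.

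For $j=0$, choose $r\ge1$ with $(1-\kappa_0^{-2})^r\le\rho/2$, and use $r$ such pairs with $\alpha=1/(\kappa_0\gamma_0)$. Then
$$\gamma_0\|(I-\alpha^2D^2)^r\mathbf e-L_0\mathbf e\|\le(\rho/2+r/g)[\mathbf e]_0 .$$
By (4.7), the errors add $O(\varepsilon+1/g)[\mathbf e]_0$, with a constant depending on $r$ and $\kappa_0$. This gives (4.3) for $j=0$ and completes the induction. ∎

THEOREM 4.3. *For all $p\ge1$ and $\kappa_0\ge1$ there are constants $\varepsilon_*,C>0$ with the following property. Let $\nu=\lfloor\ln\kappa\rfloor+1$, and assume that*
$$\varepsilon\le\varepsilon_*,\qquad\lambda_n/\lambda_{p+1}\le\kappa_0,\qquad\lambda_{i+1}/\lambda_i\ge C\nu\quad(i=1,\dots,p).$$
*Then there is an $m$-vector method, whose space $\mathcal V_k$ is fixed and depends only on $A$ and $B$, that reduces the $A$-norm of the error by any factor $\delta\in(0,1)$ in at most*
$$C\,\nu^{\lfloor p/(2m+1)\rfloor}\,\bigl\lceil\log_2(2\sqrt\kappa/\delta)\bigr\rceil \tag{4.8}$$
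*iterations, for all $\mathbf b$, $\mathbf u_0$ and all answers satisfying (1.3).*

*Proof.* Take $V$ and $Y$ from Lemma 4.1, let $\mathcal V_k=\operatorname{range}V$, and submit the vector (4.1). Set $\mathbf u_{k+1}=\mathbf u_k+\alpha_k\mathbf w_k+\mathbf v_k$, where $\mathbf v_k\in\ker M$ minimizes the $A$-norm of the new error. This is an $m$-vector method.

Let $\hat{\mathbf e}_k$ be $U^{-1}\mathbf e_k$ with the components of eigenvalue zero deleted, and let $\hat D$ be the corresponding part of $D$. Then
$$\hat{\mathbf e}_{k+1}=\hat{\mathbf e}_k-\alpha_k(\hat D\hat{\mathbf e}_k+\mathbf t_k),\qquad\|\mathbf t_k\|\le\varepsilon\|U^{-1}\|\,\|M\mathbf e_k\|\le2\varepsilon\|\hat D\hat{\mathbf e}_k\| .$$
Since $\gamma_0/\gamma_s\le\kappa\le4^\nu$, Lemma 4.2 applies with $2\varepsilon$ in place of $\varepsilon$. Let the $\alpha_k$ run cyclically through its schedule. After $l\ge1$ cycles, the minimization over $\ker M$ ensures that
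$$\|\mathbf e_k\|_A\le\sqrt{\lambda_n}\,\|U\|\,\|\hat{\mathbf e}_k\|\le2\sqrt\kappa\;2^{-l}\,\|\mathbf e_0\|_A .\qquad∎$$

The isolated eigenpairs are needed to build $V$ and $Y$, but the eigenvectors can then be discarded. The step lengths are fixed in advance, and $\mathbf v_k$ is an ordinary Galerkin correction on some columns of $V$. Besides a fixed number of work vectors, the iteration thus uses only $V$ and the $m$ columns of $Y$, which appear only in inner products.

The number $2m+1$ has a simple interpretation here. A perturbation of rank $m$ moves each singular value past at most $m$ of the original ones in either direction [15]. It can therefore merge at most $2m+1$ distinct singular values. Theorem 3.1 shows that nonlinear and time-dependent uses of the $m$ vectors cannot improve the resulting exponent.

## 5. Two eigenvalue distributions.

**5.1. A few well-separated small eigenvalues.** Let $k_m(\delta)$ be the least $k$ for which some $m$-vector method guarantees $\|\mathbf e_k\|_A\le\delta\|\mathbf e_0\|_A$ for all $\mathbf b$, $\mathbf u_0$ and all answers satisfying (1.3). The space $\mathcal V_0$ may depend on $A$ and $B$, but not on $\mathbf b$ or $\mathbf u_0$.

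THEOREM 5.1. *Fix $m,p\ge1$, $\kappa_0\ge1$, $K\ge1$, and $\varepsilon\le\varepsilon_*(p,\kappa_0)$. There are positive constants $g_*$, $c_1$, $c_2$, depending only on these data, with the following property. If $n\ge p+m+2$, $\lambda_n/\lambda_{p+1}\le\kappa_0$, and*
$$g_*\le g\le\lambda_{i+1}/\lambda_i\le g^K,\qquad i=1,\dots,p,$$
*then, for all $0<\delta\le1/\kappa$,*
$$c_1(\ln g)^{\lfloor p/(2m+1)\rfloor}\ln\frac1\delta\ \le\ k_m(\delta)\ \le\ c_2(\ln g)^{\lfloor p/(2m+1)\rfloor}\ln\frac1\delta . \tag{5.1}$$
*The left inequality holds for every fixed $\varepsilon\in(0,1)$.*

*Proof.* Since $g\le\kappa\le\kappa_0g^{Kp}$, we have $\nu=O(\ln g)$. Theorem 4.3 thus applies for large $g$ and gives the right inequality.

For the left one, let $s=\lfloor p/(2m+1)\rfloor$ and $g\ge\Gamma^{12}$. Associate $\mathcal Z_0$ with $\lambda_{p+1},\dots,\lambda_n$, and $\mathcal Z_1,\dots,\mathcal Z_s$ with the successive groups of $2m+1$ eigenvalues below them. Then $N\ge(\ln g/(6\ln\Gamma))^s$. Because $\dim\mathcal Z_s>m$, we can choose a nonzero $\mathbf e_0\in\mathcal Z_s$ orthogonal to $P_s\mathcal V_0$. For this initial error, (3.2) gives
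$$\|\mathbf e_k\|_A\ge\kappa^{-1/2}\,\Gamma^{-3-k/N}\|\mathbf e_0\|_A .$$
As $\Gamma^{12}\le\kappa\le1/\delta$, we have $\kappa^{-1/2}\Gamma^{-3}\ge\delta^{3/4}$. Accuracy $\delta$ therefore requires $k\ge N\ln(1/\delta)/(4\ln\Gamma)$. ∎

In the same range of $\delta$, the bound (1.2) for exact preconditioning is $O(\ln(1/\delta))$. The power of $\ln g$ in (5.1) is thus the price that a method with $m$ vectors pays for inexactness.

For instance, with $p=30$ the exponent is $10$ for $m=1$, $2$ for $m=5$, $1$ for $m=10$, and $0$ from $m=15$ on. Deflating five eigenvectors and then applying Lemma 4.2 would give the exponent $25$, where the optimal use of five vectors gives $2$.

**5.2. Many moderately separated eigenvalues.** Large gaps between neighbors are not needed for the lower bound, because eigenvalues may be left out of the groups.

COROLLARY 5.2. *Assume that $\lambda_{i+1}/\lambda_i\ge\rho>1$ for all $i<n$, and that*
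$$d=2m+\left\lceil\frac{12\ln(4n/\varepsilon)}{\ln\rho}\right\rceil\le n .$$
*Then every $m$-vector method with $\mathcal V_0=\{0\}$ needs, in the worst case, at least $2^{\lfloor n/d\rfloor-1}$ iterations to reduce the $A$-norm of the error by the factor $(\varepsilon/(4n))^4$.*

*Proof.* Let $s=\lfloor n/d\rfloor-1$, so that $\Gamma\le4n/\varepsilon$. For $i=0,\dots,s$, associate $\mathcal Z_{s-i}$ with $\lambda_{id+1},\dots,\lambda_{id+2m+1}$. Each gap is at least $\rho^{d-2m}\ge\Gamma^{12}$, whence $N\ge2^s$. By (3.14), the relative error can be kept above $\Gamma^{-4}$ for all $k<N$. ∎

On such a problem, CG with exact preconditioning terminates within $n$ steps. So does untruncated FCG for every $\varepsilon<1$, since its search directions are nonzero and $A$-orthogonal. When truncation and inexactness are combined, and $\rho$ is fixed, a polynomial bound in $n$ on the number of iterations requires $m+\ln(1/\varepsilon)$ to be at least of order $n/\ln n$.

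## 6. Conclusions.

If only (1.3) is known about the inner solves, no truncation, restart, or recycling strategy within Algorithm 2.1 can retain the behavior of CG on a large number of isolated eigenvalues. In the setting of Theorem 5.1, $m$ vectors can neutralize $2m$ small eigenvalues and no more. Beyond that, the logarithms of the gaps multiply, whereas they add under exact preconditioning. The optimal exponent is reached by merging eigenvalues rather than removing them.

These are worst-case statements about orders of growth. The constants are large, and the errors of a particular inner solver may be much more benign than those of section 3. The lower bound is also common to all methods of the class, so a given method such as FCG may be slower still.

Two questions remain open. If the columns of $Y$ are also charged, our results locate the best exponent for a total of $2m$ vectors only between $\lfloor p/(4m+1)\rfloor$ and $\lfloor p/(2m+1)\rfloor$. We also do not know whether the order (5.1) can be attained without precomputed spectral information.

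## REFERENCES

[1] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, Cambridge, UK, 1994.

[2] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[3] M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, in Proceedings of the 65th IEEE Symposium on Foundations of Computer Science, 2024.

[4] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999), pp. 1305–1320.

[5] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[6] J. Kautsky, N. K. Nichols, and P. Van Dooren, *Robust pole assignment in linear state feedback*, Internat. J. Control, 41 (1985), pp. 1129–1155.

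[7] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, *Big-step-little-step: Efficient gradient methods for objectives with multiple scales*, in Conference on Learning Theory, PMLR, 2022, pp. 2431–2540.

[8] S. A. Kharchenko and A. Yu. Yeremin, *Eigenvalue translation based preconditioners for the GMRES(k) method*, Numer. Linear Algebra Appl., 2 (1995), pp. 51–77.

[9] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.

[10] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proceedings of the 29th ACM–SIAM Symposium on Discrete Algorithms, 2018; arXiv:1708.07788.

[11] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal., 24 (1987), pp. 355–365.

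[12] Y. Notay, *On the convergence rate of the conjugate gradients in presence of rounding errors*, Numer. Math., 65 (1993), pp. 301–317.

[13] Y. Notay, *Flexible conjugate gradients*, SIAM J. Sci. Comput., 22 (2000), pp. 1444–1460.

[14] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[15] R. C. Thompson, *The behavior of eigenvalues and singular values under perturbations of restricted rank*, Linear Algebra Appl., 13 (1976), pp. 69–78.

[16] A. Vasin and A. Gasnikov, *Applying Potential Theory to Lower Bounds for Gradient Methods with a Relative Error Oracle*, preprint, arXiv:2611.38643, 2026.

[17] J. Yu and M. Blanchard, *Exponential Memory/Query-Complexity Tradeoffs in High-Accuracy Feasibility Problems*, preprint, arXiv:2611.29320, 2026.
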